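# Optimal Competitive Ratios for Communication-Free Threshold Decision-Making by Robots of Unequal Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robots that divide themselves among $M$ spatial tasks in a changing environment by threshold decisions, without communicating. The robots work equally well and share a map, but their speeds may differ arbitrarily. When efficiency must be kept above a floor, letting the fastest robot leave first has competitive ratio $M-1$ in travel time. For two tasks this rule is exactly as good as the best schedule chosen in hindsight. When crowding causes graded losses and faster robots give way to slower ones, independent random thresholds have ratio $2M-1$. Both bounds hold for every layout and every team. In each case, no fully informed central dispatcher has a smaller ratio against environments that react to the robots. These sharp constants treat trips as instantaneous, charged at their travel time. For collection of perishable trash with real trip durations we obtain the ratio $4M-2$.

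## I. INTRODUCTION

In threshold-based task allocation, a robot monitors how well it is doing and moves to another task when it does badly enough. Such rules need no messages and are easy to deploy. It is much less clear how much performance they give up.

Amorim, Santos, Park, Franci and Leonard [1] implement a threshold rule for two spatial tasks by coupling nonlinear opinion dynamics (NOD) [2] to a robot's motion. They analyze the bifurcations of a single robot. In simulations of teams they observe that faster robots switch tasks before slower ones, and they interpret this as a division into explorers and exploiters. Their work raises two questions. How should a robot's threshold depend on its physical constraints? And can a team of such robots, seeing one another only through the environment, compete with a central controller?

We answer both questions in two models of a changing environment, for any number of tasks. The ordering observed in [1] turns out to be what is needed. When faster robots leave first, a team of any size and any mix of speeds has the same optimal worst-case guarantee as a single robot.

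Threshold rules for robot teams have been assessed largely by experiment and simulation [3], [4]. Population games give convergence guarantees in dynamic environments [5]. A recent extension of NOD to many spatial tasks uses communicated opinions and prices, and is compared with the optimum numerically [6].

Worst-case guarantees of the kind we seek come from online computation. For one robot with graded losses, the optimal deterministic ratio is $2M-1$ [7]. The closest work to ours is that of Coppersmith, Doyle, Raghavan and Snir [8], who attain $M-1$ and $2M-1$ for one robot by a random walk. Treating a team of $N$ robots as one agent gives a bound of order $M^N$. For centralized allocation of a divisible, homogeneous resource with monotone costs, Bansal and Coester [9] obtain $O(M)$ on trees. On general metrics they obtain $O(M^2)$, or $O(M\log M)$ with randomization.

In related problems, unequal movement costs are expensive. The deterministic ratio of the weighted server problem is doubly exponential in the number of servers [10]. For data centers whose servers differ in switching and operating costs, the ratio grows linearly with the number of server types [11]. We know of no earlier bound for our problem that is independent of team size and speeds, even with central control.

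This paper makes four contributions. First, we prove that communication-free rules have ratio $M-1$ under an efficiency floor, and $2M-1$ under graded losses when faster robots give way. Second, we prove that fixed thresholds in place of random ones give $4M-3$, and that they tolerate imprecise switching. Third, we prove that $M-1$ and $2M-1$ are optimal among centralized rules against reactive environments, for each layout and each team separately. Fourth, we prove that no bound independent of $N$ exists if robots differ in the terrain they suit, rather than only in speed.

The main new tool is a potential that matches the $k$ slowest robots to their counterparts in a reference plan, for all $k$ at once. We take the random walk from [8] and the use of matchings with hitting costs from [8], [12]. The nesting in $k$ resembles stack algorithms for paging [13]. The lower bound uses the averaging argument of [7], [14].

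Section II sets out the models and rules. Section III proves the bounds, Section IV applies them, and Section V discusses their limits.

## II. THRESHOLD DECISIONS AND PHYSICAL DYNAMICS OF A TEAM

### A. Physical Agent Dynamics

There are $M\ge2$ patches, with distances $D_{jl}$ forming a metric. Put
$$\delta_j=\min_{l\ne j}D_{jl},\qquad \delta=\min_j\delta_j,\qquad \Delta=\max_{j,l}D_{jl}.$$
We call the layout *circular* if some closed tour of all the patches has every leg of length $\delta$. Two patches, equidistant patches and regular polygons are examples.

Robot $i\in\{1,\dots,N\}$ needs time $\tau_iD_{jl}$ to travel from $j$ to $l$, where $\tau_1\ge\dots\ge\tau_N>0$. "Slower" always means "of smaller index". A trip costs its travel time. Until Section IV we treat the trip itself as instantaneous.

Let $x_i$ be the patch of robot $i$ and $n_j$ the number of robots in patch $j$. The *rank* of robot $i$ is
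$$m_i=\#\{h\le i:\ x_h=x_i\},$$
so the fastest robot in patch $j$ has rank $n_j$.

### B. Changing Environment

*Floor model.* When $n$ robots share patch $j$, each has efficiency $q_j(n,t)$, nonincreasing in $n$. The capacity $\kappa_j(t)$ is the largest $n\le N$ with $q_j(n,t)\ge q_{\min}$, or zero if there is none. Capacities change arbitrarily at integer times, subject to $\sum_j\kappa_j\ge N$. After each change the robots must travel until $n_j\le\kappa_j$ for all $j$.

The cost $J$ up to time $T$ is the total travel time. A robot senses only whether its efficiency is below $q_{\min}$, that is, whether its own patch is overcrowded.

*Graded model.* Patch $j$ incurs loss at rate $L_j(n_j,t)$. Here $L_j(n,t)$ is nondecreasing in $n$, vanishes at $n=0$, and is bounded on bounded time intervals. No convexity is assumed. The cost $J$ is the total travel time plus $\int_0^T\sum_jL_j(n_j,t)\,dt$.

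Robot $i$ senses only its own share $\ell_i(t)\ge0$ of the loss. The shares in a patch add up to the loss of that patch. We assume that *faster robots give way*:
$$\sum_{i:\ x_i=j,\ m_i\le r}\ell_i(t)\ \le\ L_j(r,t)\qquad\text{for all } j,\ r. \tag{1}$$
Thus the $r$ slowest robots in a patch lose no more than they would if they were alone there. For example, (1) holds if $\ell_i=L_j(m_i,t)-L_j(m_i-1,t)$. This is a priority-based sharing rule of the kind used in [15].

*Benchmark.* A *planner* controls a copy of the team, starts from the same positions, and faces the same functions $\kappa_j$ or $L_j$. Its positions, counts and cost are $y_i$, $n_j^*$ and $J^*$. A rule is *$\rho$-competitive* if
$$\mathbb E J\le\rho\,\mathbb E J^*+C$$
for every horizon, environment and planner, where $C$ depends only on the layout and the team.

The environment and planner may react to the team's past motion, but cannot see its undisclosed random draws. This is the adaptive online adversary of [16]. If the environment is fixed in advance, or the rule is deterministic, the planner may be the best schedule in hindsight.

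### C. Threshold Rules

A robot leaving patch $j$ goes to patch $l$ with probability $P_{jl}$, independently of the past. The matrix $P$ is irreducible, has zero diagonal, and depends only on the map. In the graded model, let $\Lambda_i$ be the integral of $\ell_i$ over the current visit of robot $i$, and fix numbers $\beta_j>0$.

- **Rule 1 (floor model).** While a patch is overcrowded, its fastest robot leaves.
- **Rule 2 (graded model).** At the start of a visit to $j$, robot $i$ draws an exponential threshold with mean $\beta_j\tau_i$. It leaves when $\Lambda_i$ reaches the threshold.
- **Rule 3 (graded model, tolerance $\lambda\ge1$).** Robot $i$ leaves $j$ after $\Lambda_i$ reaches $\beta_j\tau_i/\lambda$ and before it exceeds $\beta_j\tau_i$.

Rule 3 with $\lambda=1$ is a fixed threshold. Larger $\lambda$ allows for a switching mechanism with delay.

Rule 1 does not require a robot to know who else is present. Let $z_i$ be the opinion of robot $i$ in favor of its current patch, governed by the NOD equation of [1], [2]:
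$$\dot z_i=-dz_i+u_i\tanh z_i+b. \tag{2}$$
Give slower robots more attention, $u_1>\dots>u_N>d>0$. Set $b=-B$, with $B>u_1$, when efficiency is below $q_{\min}$, and $b=0$ otherwise. A robot leaves when its opinion reaches zero.

**Proposition II.1** (Fastest First Through Attention). *Suppose a patch becomes overcrowded while its robots rest at the positive equilibria of (2) for $b=0$, and no robot arrives during the response. Then the robots leave one at a time, fastest first, until the patch is no longer overcrowded. The remaining opinions converge back to rest.*

*Proof.* The positive equilibrium increases with $u_i$. For $h<i$, the difference $\xi=z_h-z_i$ therefore starts positive. While $\xi\ge0$ and $z_i\ge0$,
$$\dot\xi=-d\xi+u_h(\tanh z_h-\tanh z_i)+(u_h-u_i)\tanh z_i\ge-d\xi .$$
So the opinions stay strictly ordered. During overcrowding each nonnegative opinion falls at rate at least $B-u_1$, and the fastest robot present reaches zero first. Once $b=0$, every positive opinion converges to its positive equilibrium. ∎

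Thus NOD implements Rule 1 when opinions settle between events.

## III. ANALYSIS OF TEAM BEHAVIOR

Section III-A collects facts about one robot, and Section III-B transfers them to a team. Section III-C proves the guarantees, and Section III-D proves that they are sharp.

### A. The Walk of One Robot

Consider the Markov chain $P$, where a step from $j$ to $l$ costs $\beta_j+D_{jl}$. In the floor model we take $\beta_j=0$. Let $H(j,y)$ be the expected cost of reaching $y$ from $j$, with $H(y,y)=0$. Let $K_j$ be the expected cost of leaving $j$ and returning. Conditioning on the first step gives
$$\sum_lP_{jl}\big[\beta_j+D_{jl}+H(l,y)\big]=H(j,y)+K_j\mathbf 1[y=j]. \tag{3}$$
The strong Markov property gives
$$H(j,y')\le H(j,y)+H(y,y'). \tag{4}$$
The walk has *stretch* $\alpha$ if, along every closed sequence of patches, the sum of $H$ is at most $\alpha$ times the sum of $D$.

Part (i) of the next lemma is due in substance to [8]. We prove it in the form we need.

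**Lemma III.1** (Two Routings).

*(i) For every layout there are $P$ and numbers $c_j\ge1/\delta_j$ with the following property. For any $\gamma\ge0$, put $\beta_j=\gamma/c_j$ and $A=M-1+\gamma M/2$. Then the walk has stretch $A$, and $K_j=2A/c_j$.*

*(ii) On a circular layout, let $P$ follow the tour and let $\beta_j=\beta$. Then $H(j,y)\le(M-1)(1+\beta/\delta)D_{jy}$ and $K_j=M(\delta+\beta)$.*

*Proof.* (i) For symmetric conductances $c_{jl}\ge0$, let $Z(c)$ be the sum, over spanning trees of the complete graph, of the product of their conductances. The function $\log Z(c)-\sum_{j<l}c_{jl}D_{jl}$ tends to $-\infty$ at infinity. It therefore has a maximizer, whose support is connected.

Kirchhoff's formula states that $\partial\log Z/\partial c_{jl}$ is the effective resistance $R_{jl}$ [17]. At the maximizer, therefore, $R_{jl}\le D_{jl}$, with equality when $c_{jl}>0$. Put
$$c_j=\sum_lc_{jl},\qquad P_{jl}=c_{jl}/c_j,\qquad a_j=\sum_lc_{jl}D_{jl}=\sum_lc_{jl}R_{jl}.$$
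Since $Z$ is homogeneous of degree $M-1$, Euler's identity gives $\sum_ja_j=2(M-1)$. Shorting together all patches other than $j$ cannot increase a resistance, so $1/c_j\le R_{jl}\le D_{jl}$ for $l\ne j$.

Let $(\mathcal Lf)(j)=\sum_lc_{jl}(f(l)-f(j))$, and let $G$ be the pseudoinverse of $-\mathcal L$. From $R_{jy}=G_{jj}+G_{yy}-2G_{jy}$ we see that $(\mathcal LR_{\cdot y})(j)-2\cdot\mathbf 1[y=j]$ does not depend on $y$. Evaluating at $y=j$ yields
$$(\mathcal LR_{\cdot y})(j)=a_j-2+2\cdot\mathbf 1[y=j].$$
The numbers $-\gamma-a_j-A(a_j-2)$ sum to zero, so they equal $(\mathcal Lg)(j)$ for some $g$.

The function $AR_{jy}+g(j)-g(y)$ vanishes at $j=y$ and satisfies (3) with $K_j=2A/c_j$. These conditions determine $H$, so this function is $H(j,y)$. Along a closed sequence the $g$ terms cancel, and $R\le D$ gives stretch $A$.

(ii) Every step costs $\delta+\beta$. Any other patch is reached within $M-1$ steps, and a return takes $M$ steps. ∎

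### B. From One Robot to a Team

Put $\tau_{N+1}=0$ and $\omega_k=\tau_k-\tau_{k+1}\ge0$, so that $\sum_{k\ge i}\omega_k=\tau_i$. Define
$$W_k(x,y)=\min_\pi\sum_{h\le k}H(x_h,y_{\pi(h)}),\qquad \Phi(x,y)=\sum_{k=1}^N\omega_kW_k(x,y),$$
where $\pi$ ranges over permutations of $\{1,\dots,k\}$. The potential $\Phi$ is nonnegative, bounded, and initially zero.

Let $n_j^k$ and $s_j^k$ count the robots $h\le k$ in patch $j$, for the team and the planner respectively. Write $x^{i\to l}$ for $x$ with robot $i$ moved to $l$.

**Lemma III.2** (Nested Matchings).

*(i) A planner trip of robot $h$ from $j$ to $j'$ raises $\Phi$ by at most $\tau_hH(j,j')$.*

*(ii) If $x_i=j$, then*
$$\tau_i\beta_j+\sum_lP_{jl}\big[\tau_iD_{jl}+\Phi(x^{i\to l},y)-\Phi(x,y)\big]\ \le\ K_j\sum_{k\ge i}\omega_k\mathbf 1[n_j^k\le s_j^k]. \tag{5}$$
*The right side is at most $K_j\tau_i\mathbf 1[m_i\le n_j^*]$.*

*Proof.* (i) Only the levels $k\ge h$ change. Keep the same matchings and apply (4).

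(ii) Only the levels $k\ge i$ change. Fix such a $k$ and an optimal $\pi$. If $n_j^k>s_j^k$, some robot $h\le k$ in patch $j$ is matched to a planner robot outside $j$. Exchanging the partners of $h$ and $i$ costs nothing, because both robots are in $j$. So in this case we may assume $y_{\pi(i)}\ne j$.

Use the same $\pi$ after the move. By (3),
$$\beta_j+\sum_lP_{jl}\big[D_{jl}+W_k(x^{i\to l},y)-W_k(x,y)\big]\le K_j\mathbf 1[n_j^k\le s_j^k].$$
Multiply by $\omega_k$ and sum over $k\ge i$ to obtain (5). The last claim follows from $m_i\le n_j^k$ and $s_j^k\le n_j^*$. ∎

The lemma explains the role of speed. Suppose a robot's rank exceeds the number of robots the planner keeps in its patch. Then that patch has a surplus at every level containing the robot. Its departure is therefore paid for by $\Phi$, whichever robots the planner has chosen to use.

Let $J^*_{\rm tr}$ and $J^*_{\rm loss}$ be the planner's travel cost and loss, and put $\Theta=\Delta\sum_i\tau_i$. Let $Y$ be the sum of $\tau_hH(j,j')$ over the planner's trips. Closing each robot's route with one more trip shows that a walk of stretch $\alpha$ satisfies
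$$Y\le\alpha\,(J^*_{\rm tr}+\Theta). \tag{6}$$

### C. Threshold Decision-Making in a Changing Environment

**Theorem III.3** (Efficiency Floor). *In the floor model, for every layout and team, Rule 1 with the routing of Lemma III.1(i) restores the floor almost surely after each change, and*
$$\mathbb EJ\le(M-1)(\mathbb EJ^*+\Theta).$$
*On a circular layout, Rule 1 with the tour routing is deterministic and satisfies $J\le(M-1)J^*$.*

*Proof.* Take $\beta_j=0$. After a change of capacities, let the planner move first. Then process the team's departures one at a time.

A robot $i$ that leaves $j$ has rank $m_i=n_j>\kappa_j\ge n_j^*$. By Lemma III.2(ii), its departure does not increase $J+\Phi$ in conditional expectation. Each trip costs at least $\tau_N\delta$ and $\Phi$ is bounded, so the expected number of trips following a change is finite.

By Lemma III.2(i), $J+\Phi-Y$ is a supermartingale starting at zero. Hence $\mathbb EJ\le\mathbb EY$, and (6) applies with $\alpha=M-1$. With the tour routing there is no randomness, and Lemma III.1(ii) gives $Y\le(M-1)J^*$. ∎

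**Theorem III.4** (Graded Losses). *In the graded model, assume (1). For every layout and team, Rule 2 with the routing of Lemma III.1(i) and $\beta_j=2/c_j$ satisfies*
$$\mathbb EJ\le(2M-1)(\mathbb EJ^*+\Theta).$$

*Proof.* Here $\gamma=2$, so $A=2M-1$ and $K_j/\beta_j=A$. The thresholds are exponential and hidden, so robot $i$ leaves its patch $j$ with stochastic intensity $\ell_i/(\beta_j\tau_i)$. These intensities are bounded on $[0,T]$.

Apart from planner trips, robot $i$ contributes to the drift of $J+\Phi$ the amount
$$\ell_i+\frac{\ell_i}{\beta_j\tau_i}\sum_lP_{jl}\big[\tau_iD_{jl}+\Phi(x^{i\to l},y)-\Phi(x,y)\big].$$
By Lemma III.2(ii), this is at most $A\,\ell_i\,\mathbf 1[m_i\le n_j^*]$. Summing over robots and using (1) with $r=n_j^*$ bounds the total drift by $A\sum_jL_j(n_j^*,t)$.

Integrate, and add the jumps caused by the planner. This gives $\mathbb EJ\le A\,\mathbb EJ^*_{\rm loss}+\mathbb EY$. Now apply (6). ∎

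Fixed thresholds need a further argument. A robot can accumulate loss while its departure would be useful, and then leave after it has ceased to be useful. One such departure also changes the ranks of the others, and could trigger more. A second potential controls this cascade.

**Theorem III.5** (Fixed and Imprecise Thresholds). *In the graded model, assume (1). For every layout and team, Rule 3 with the routing of Lemma III.1(i) and $\beta_j=2/(3c_j)$ is $\lambda(4M-3)$-competitive. On a circular layout, Rule 3 with the tour routing and $\beta=M\delta/(2M-1)$ uses no randomness and is $\lambda(3M-1)$-competitive.*

*Proof.* Let $J'$ charge $\tau_i(\beta_j+D_{jl})$ for each trip of robot $i$ from $j$ to $l$, and nothing else. No visit accumulates more loss than $\beta_j\tau_i$, so $J\le J'+\max_j\beta_j\sum_i\tau_i$. Define
$$\zeta_i=\min\Big\{1,\frac{\lambda\Lambda_i}{\beta_{x_i}\tau_i}\Big\},\qquad \Psi=\sum_k\omega_k\sum_{i\le k}K_{x_i}\,\zeta_i\,\mathbf 1[m_i\le s^k_{x_i}].$$
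We say that robot $i$ *counts* at level $k\ge i$ when its indicator equals one. Initially $\Psi=0$. There are three ways for $\Psi$ to change.

*Between trips.* Since $s_j^k\le n_j^*$, assumption (1) gives
$$\dot\Psi\le\lambda\max_j(K_j/\beta_j)\sum_jL_j(n_j^*,t).$$

*The planner moves robot $h$ into patch $j$.* At each level $k\ge h$, at most one robot starts to count, and it is in $j$. So $\Psi$ rises by at most $\tau_hK_j$. This is at most $K_j/\delta_j$ times the cost of the trip.

*Team robot $i$ leaves patch $j$.* At this moment $\zeta_i=1$. Levels $k<i$ are unaffected, so fix $k\ge i$. At the destination, the new term of robot $i$ is zero and the ranks of the other robots can only rise. Nothing is added there. At $j$ there are two cases.

- If $n_j^k\le s_j^k$, every robot $h\le k$ in $j$ counts both before and after the departure. The inner sum falls by $K_j$.
- If $n_j^k>s_j^k$, the only robot that can start to count is one whose rank falls from $s_j^k+1$ to $s_j^k$. This requires $m_i\le s_j^k$. Robot $i$ was then counting, and the removal of its term $K_j$ offsets the new term.

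Thus $\Psi$ falls by at least the right side of (5). The departure therefore does not increase $J'+\Phi+\Psi$ in conditional expectation.

Only boundedly many departures occur on $[0,T]$, since each requires a fixed positive amount of loss. Adding the three contributions and using (6),
$$\mathbb EJ'\le\Big(\alpha+\max_j\frac{K_j}{\delta_j}\Big)\mathbb EJ^*_{\rm tr}+\lambda\max_j\frac{K_j}{\beta_j}\,\mathbb EJ^*_{\rm loss}+\alpha\Theta .$$
For $\gamma=2/3$ we have $\alpha=A$, $K_j/\delta_j\le2A$ and $K_j/\beta_j=3A=4M-3$. For the tour, $\alpha+K_j/\delta=(2M-1)(1+\beta/\delta)=3M-1$ and $K_j/\beta=3M-1$. ∎

### D. Limits of Centralized Decision-Making

A *dispatcher* is a possibly randomized online rule that controls all robots and sees the entire current environment.

**Theorem III.6** (Optimality for Every Team). *Fix any layout and any team. No dispatcher is $\rho$-competitive with $\rho<M-1$ in the floor model, or with $\rho<2M-1$ in the graded model. For a deterministic dispatcher this holds even against environments fixed in advance.*

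*Proof.* Let $e_p$ denote the $p$th unit vector, put $v=(N-1)e_1$, and let $n$ be the dispatcher's vector of counts. We maintain a pointer $p$ such that $n_p>v_p$ at the start of each unit round. Such a patch exists initially because $\sum_jn_j>\sum_jv_j$.

Let $V$ be the least cost, under $D$, of transporting $v+e_p$ to $n$. Suppose $n_p\le v_p$ at the end of a round. By the triangle inequality, some optimal integral plan moves mass only from surplus patches to deficit patches. It sends a unit from $p$ to a patch $p'$ with $n_{p'}>v_{p'}$. Move the pointer to $p'$, which lowers $V$ by at least $D_{pp'}$.

Each dispatcher trip raises $V$ by at most its length, and costs at least $\tau_N$ times its length. So the distance $X$ traveled by the pointer satisfies
$$\tau_NX\le J_{\rm tr}+O(1), \tag{7}$$
where $J_{\rm tr}$ is the dispatcher's travel cost and $O(1)$ is independent of $T$. Every planner below parks robots $1,\dots,N-1$ in patch 1 and then moves only robot $N$.

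*Floor model.* In each round set $\kappa_j=v_j+\mathbf 1[j\ne p]$. These capacities sum to at least $N$. They force the dispatcher to travel in every round, so $J\ge\tau_N\delta T$.

Use $M-1$ planners, with robot $N$ at a different patch $j\ne p$ for each. When the pointer moves from $p$ to $p'$, the planner at $p'$ moves to $p$. By (7), their costs sum to at most $J+O(1)$.

If the dispatcher is $\rho$-competitive, then $\mathbb EJ$ is finite for each $T$. Summing its guarantee over the planners gives $(M-1)\mathbb EJ\le\rho\,\mathbb EJ+O(1)$. Letting $T\to\infty$ yields $\rho\ge M-1$.

*Graded model.* In each round set $L_j(r,t)=\epsilon\,\mathbf 1[j=p,\ r>v_p]$. The dispatcher either travels during the round or loses $\epsilon$. Writing $J_{\rm loss}$ for its loss, we get
$$\epsilon T\le J_{\rm loss}+\frac{\epsilon}{\tau_N\delta}J_{\rm tr}.$$
In particular $J\to\infty$ as $T\to\infty$.

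Use $2M-1$ planners, one with robot $N$ at $p$ and two with it at each other patch. When the pointer moves from $p$ to $p'$, one planner at $p'$ moves to $p$. Their costs sum to at most
$$\epsilon T+\tau_NX+O(1)\le\Big(1+\frac{\epsilon}{\tau_N\delta}\Big)J+O(1).$$
Sum the guarantee over the planners, let $T\to\infty$, and then let $\epsilon\to0$. This yields $\rho\ge2M-1$.

If the dispatcher is deterministic, both constructions can be computed in advance. ∎

Against environments fixed in advance, randomization and full information can help. One robot then achieves $O(\log^2M)$ in the graded model [18]. With the sensing of the floor model, however, linear growth in $M$ is unavoidable even if the robots communicate.

**Proposition III.7** (Local Sensing). *Consider the floor model on equidistant patches, with any team. A centralized rule that observes only the robots' positions and which patches are overcrowded has ratio at least $M/2$, even against environments fixed in advance.*

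*Proof.* Take $\kappa=v+e_p$, with $v$ as above, and in each round let $p$ jump to a uniformly random other patch. Every round must end with $n=\kappa$, so from the second round on some robot must enter the new $p$. Until one does, patch $j$ is overcrowded exactly when $n_j>v_j$, whatever the new $p$ is.

The rule therefore tries the $M-1$ candidates in an order independent of $p$. It makes at least $M/2$ trips per round in expectation. A planner needs one trip of robot $N$ per round. Averaging over the environments proves the claim. ∎

Finally, it matters that all travel times are multiples of one metric.

**Proposition III.8** (Unequal Terrain). *Suppose each robot may have its own metric of travel times. For $M=4$ and $N=2^\nu\ge2$, there is a team for which every dispatcher in the floor model has ratio at least $\nu/6$, even against environments fixed in advance.*

*Proof.* Group the patches into sites $\{1,2\}$ and $\{3,4\}$. A trip between sites costs every robot $1$. A trip within a site costs robot $i$ the amount $\sigma_i=\eta^{N-i}$, where $\eta=1/(3N\nu)$. The base capacities are $(1,0,N-1,0)$. Let $r$ be the index of the robot in the first site.

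For $1\le k<N$ we define two tests. Each alternates between the base capacities and one other vector. The number of changes is an even integer between $1/\sigma_{k+1}$ and $3/\sigma_{k+1}$.

- The test "$r\le k$" uses the vector $(0,1,N-1,0)$.
- The test "$r>k$" uses the vector $(1,0,N-1-k,k)$.

If the tested statement is true, robots of index at most $k$ can make all the trips, at total cost at most $3N\eta$. If it is false when the test starts, the test costs at least $1$. Indeed, either some robot changes site, or every change of capacities moves a robot of index greater than $k$.

A phase consists of the $\nu$ tests of a binary search for a uniformly random index. Each test is decided by a fresh fair coin, so it is false for the dispatcher with probability $1/2$. The dispatcher pays at least $\nu/2$ per phase in expectation. A planner first swaps the sought robot into the first site, and pays at most $2+3N\eta\nu=3$ per phase. ∎

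## IV. APPLICATIONS TO TASK ALLOCATION

*a) Exploration and exploitation with two patches:* For two tasks, the ordering observed in [1] is exactly optimal in the floor model.

**Corollary IV.1** (Two Patches). *In the floor model with $M=2$, Rule 1 minimizes total travel time among all schedules, for every sequence of capacities. For every $k$, it also minimizes the number of trips made by the $k$ slowest robots. If the $\tau_i$ are distinct, no other fixed order of leaving minimizes travel time for all starting positions and capacities.*

*Proof.* The first claim is Theorem III.3. Rule 1 depends only on the order of the robots. So we may apply that theorem with $\tau_i=1$ for $i\le k$ and $\tau_i=\epsilon$ otherwise. Letting $\epsilon\to0$ gives the second claim.

For any other order, choose $m$ such that its first $m$ robots are not the $m$ fastest. Start all robots in patch 1, and alternate the capacities between $(N-m,m)$ and $(N,0)$. Those $m$ robots make every trip, at a greater cost than the $m$ fastest would. ∎

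*b) Trash collection with real travel times:* Suppose trash passes through patch $j$ at an arbitrary rate $w_j(t)\ge0$, fixed in advance, and is lost unless collected at once. A robot can collect at rate $1$, and slower robots take their share first. The $m$th slowest robot present collects at rate $\min\{1,(w_j-m+1)^+\}$, and $\ell_i$ is its idle fraction. Thus $L_j(n,t)=(n-w_j(t))^+$, and (1) holds.

Now let each trip really last $\tau_iD_{jl}$, with nothing collected on the way. Let $U$ be the total robot-time spent idle or traveling, which equals $NT$ minus the amount collected. Let $U^*$ be its minimum over all schedules that know $w$ in advance.

**Corollary IV.2** (Real Trips). *In this setting, Rule 2 with the parameters of Theorem III.4 satisfies $\mathbb EU\le(4M-2)(U^*+\Theta)$.*

*Proof.* Count a traveling team robot as being at its destination, with $\ell_i=0$. Inequality (1) still holds, because the robots physically present with $m_i\le r$ are the $r'$ slowest present, for some $r'\le r$. So the proof of Theorem III.4 applies, with team loss $\int\sum_i\ell_i\,dt$. Also $U\le J$.

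Turn any schedule with value $U^\circ$ into a planner that completes each trip as soon as it starts. Each robot that arrives early in this way adds at most $1$ to the loss rate during its original trip. Trips unfinished at time $T$ add at most $\Theta$. Hence $J^*\le2U^\circ+\Theta$, and the bound follows. ∎

This setting also shows how to tune the efficiency measure of [1], with search time in place of search distance:
$$q=\frac{\text{amount collected}+q_0}{\text{time in patch}+\epsilon}.$$
For $q_{\min}=1$, the test $q\le q_{\min}$ is the same as $\Lambda_i\ge q_0-\epsilon$. Choosing $q_0-\epsilon=\beta_j\tau_i$ gives Rule 3. A robot's initial credit should thus be proportional to its own travel time.

*c) Giving way in crowded patches:* Rules 2 and 3 need some condition like (1). Start two robots in the first of two patches. Let $L_j(n,t)=\mathbf 1[n>\kappa_j]$, and put the whole loss on the *slowest* robot present. Alternate $\kappa$ between $(1,1)$ and $(2,0)$, switching whenever robot 1 has moved.

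Robot 2 never senses a loss, so robot 1 makes every trip. A planner shuttles robot 2 and loses nothing. The ratio is at least $\tau_1/\tau_2$, which is unbounded.

## V. DISCUSSION AND FINAL REMARKS

In the two models studied here, robots that sense only their own performance attain the best worst-case ratio available to a central dispatcher against reactive environments. That ratio depends on the number of tasks alone. The design principle is that a robot's reluctance to leave should increase with its travel time.

The results have three main limits. First, we represent motion by travel times and use NOD only through Proposition II.1, so we do not analyze the coupled opinion and position equations of [1]. Second, the team and the planner face the same efficiency functions, so trash that accumulates differently under different schedules is not covered. Third, the graded results assume that faster robots give way.

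It remains open whether a communication-free rule can have a ratio independent of the team when losses are shared equally. It is also open how the optimal ratio grows with $N$ in the setting of Proposition III.8.
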